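# CYCLES OF HIDDEN STATES CALIBRATE UNKNOWN SENSORS: EXACT IDENTIFIABILITY CRITERIA FOR DUAL NON-IID TIME SERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recordings from different subjects often switch among common hidden mechanisms, yet each recording has its own sensor, its own baseline dynamics, and only some of the mechanisms. We determine when such unlabeled, unpaired sequences identify a common latent space and a common indexing of states. Sensors and baselines need only be measurable, and the states act through generic history-dependent templates. The answer depends only on the *design*, which records the states occurring in each sequence. A connected design identifies the number of states. Two sensors are identified relative to each other if and only if no single state separates their sequences, so cycles calibrate sequences that share no state at all. The state correspondence is identified if and only if the design is not a network of two-terminal pieces. Both criteria can be checked on any minimal fit. The proofs rest on a rank principle: misaligning sensors along a cycle increases the dimension spanned by observable likelihood ratios. We also obtain componentwise recovery without smooth mixing, transfer of a predictor from one labeled sequence to all others, and a stable matching criterion.

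## 1 INTRODUCTION

A collection of nonstationary sequences can differ in three ways at once. Each sequence has a persistent environment, moves among recurrent states, and is measured through its own observation map, or sensor. To compare the states of two sequences, one must know how their sensors are related. To relate the sensors, one must know which states to compare. Distribution matching cannot break this circle, because the environment changes the distribution of every state.

Anonymous (2026) formulated this *dual non-IID* problem and proposed that environments translate a shared set of state signatures. Their theorems break the circle by assumption: a fixed observable functional is postulated to ignore the sensor while separating the states. They further assume that every sequence visits every state, that switching is identifiable within each sequence, and that an anchoring condition makes the relative sensors unique. Their Corollary 2 records that the guarantees can fail under incomplete coverage. Whether the sequences themselves can supply the calibration is left open.

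We show that they can, and we characterize when. The key fact is that state contrasts cancel around a cycle:
$$(w_1-w_3)+(w_3-w_5)+(w_5-w_1)=0 .$$
Each term may be observed in a different sequence, through a different sensor. For generic templates, the cancellation survives only if all three sensors are aligned correctly. Table 1 shows the effect in an example where any two sequences share just one state.

**Table 1: What a design identifies.** Each triple lists the hidden states of one sequence.

| Design | Number of states | Relative sensors | State correspondence |
|---|---|---|---|
| 123, 345 | yes | no | no |
| 123, 345, 561 | yes | yes | no |
| 123, 345, 561, 246 | yes | yes | yes |

Identifiability results for switching systems use one sensor and one set of transition kernels (Balsells-Rodas et al., 2024; 2026a;b). Results on unpaired alignment allow several sensors but require matching distributions (Shrestha & Fu, 2024; Shrestha et al., 2026; Syrota et al., 2026). Here the sequences need share neither a sensor nor a distribution. Appendix A gives further comparisons and credits the ideas we use. Our contributions are:

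- We give necessary and sufficient conditions for generic identification of the sensors (Theorem 2) and of the state hierarchy (Theorem 3), without an invariant functional, anchoring, or full coverage.
- We derive the within-sequence step from an explicit cross-ratio condition, for nonparametric kernels of any finite lag (Theorem 1).
- We identify latent coordinates and transferable predictors (Theorem 4, Corollary 2), and show that calibration tolerates small errors (Theorem 5).

## 2 Identifying Sensors and States Together

### 2.1 Problem Setup

**Switching sequences.** Sequence $n\in[N]$ is a stationary process $(X_{n,t})_{t\in\mathbb Z}$ in a standard Borel space $\mathsf X_n$, with marginal law $\lambda_n$. The data are the $N$ separate process laws. Fix a lag $L\ge1$. We write a history as $h=(x,m)$, where $x$ is the oldest observation and $m$ holds the other $L-1$. After a new observation $y$, the history becomes $h^+=(m,y)$.

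A *switching representation* of sequence $n$ consists of a finite state set $I_n$, a stochastic matrix $A_n$, and strictly positive densities $\mu_{n,r}(y\mid h)$, $r\in I_n$, with respect to $\lambda_n$. Given the joint past, $R_{n,t}$ is drawn from row $R_{n,t-1}$ of $A_n$, and then $X_{n,t}$ from $\mu_{n,R_{n,t}}(\cdot\mid X_{n,t-L:t-1})$. The joint process is stationary, and every state has positive probability.

**Signatures.** For a function $f(x,m,y)$, put
$$\square f(x,x',m,y,y')=f(x,m,y)-f(x',m,y)-f(x,m,y')+f(x',m,y').$$
The *signature* of a kernel $\mu$ is its log cross-ratio $\square\log\mu$. Maps act on tuples entrywise, and identities between measurable functions hold almost everywhere.

**Assumption 1** (Translated signatures)**.** Let $V=\bigcup_nI_n$ and $K=|V|$. There are a standard Borel probability space $(\mathsf Z,\lambda)$, measurable encoders $\varphi_n:\mathsf X_n\to\mathsf Z$ whose image laws $\varphi_{n\#}\lambda_n$ are equivalent to $\lambda$, measurable baselines $b_n:\mathsf X_n^{L+1}\to\mathbb R$, and measurable templates $w_r:\mathsf Z^{L+1}\to\mathbb R$, such that
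$$\square\log\mu_{n,r}=\square b_n+(\square w_r)\circ\varphi_n,\qquad r\in I_n. \tag{1}$$

The shared latent variable is $Z_{n,t}=\varphi_n(X_{n,t})$. An injective sensor corresponds to taking $\varphi_n$ as its inverse. Encoders need not be injective, so each sequence may also carry private variables.

**Example.** Let $Z_{n,t}\sim\mathcal N\big(a_n(h)+\theta_r(h)+\xi_{n,r},\,\mathrm{Id}\big)$, where $h$ is the latent history, $r=R_{n,t}$, and $a_n,\theta_r$ are bounded. Draw a private variable from any positive density depending on $(n,r,Z_{n,t})$. Observe any injective measurable function of the pair, chosen separately for each $n$. Then (1) holds with $w_r(h,z)=\theta_r(h)\cdot z$.

**Identification convention.** A parameterization is *admissible* if it generates the observed laws, satisfies Assumption 1, and represents each individual sequence with the fewest possible states. It is *minimal* if its total number of states is least among admissible parameterizations. Some such convention is needed, since one could otherwise give each sequence its own states. Tildes denote a competing parameterization.

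The *design* is the family $(I_n)_{n\in[N]}$. For a group $B$ of sequences, write $V_B=\bigcup_{n\in B}I_n$. The design is *connected* if it cannot be split into two nonempty groups with disjoint state sets.

**Assumption 2** (Data-generating parameterization)**.** The design is connected, every $|I_n|\ge2$, and every $A_n$ is invertible. The latent space is a product $\Omega\subseteq\mathbb R^d$ of open intervals, $\lambda$ is equivalent to Lebesgue measure, and $w=(w_r)_{r\in V}$ is $C^2$.

Competitors need not satisfy Assumption 2 or any genericity condition.

### 2.2 Generic Templates

We use three properties of $w$.

**(G1) Separation.** For $r\ne s$, $\square(w_r-w_s)\neq0$ almost everywhere.

**(G2) No accidental cancellation.** Let $1\le p\le K$, and let $c_1,\dots,c_p\in\mathbb R^V$ be nonzero. Let $\rho$ be a law on $\Omega^p$ with atomless marginals and almost surely distinct entries. Take $L+3$ independent draws from $\rho$, and let $\omega_i\in\Omega^{L+3}$ list their $i$th entries. Then $\sum_ic_i\cdot\square w(\omega_i)$ is not almost surely zero.

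**(G3) Four-point separation.** Let $f=w_r-w_s$ with $r\ne s$. If $f(h,z^1)+f(h,z^2)-f(h,z^3)-f(h,z^4)$ does not depend on the oldest entry of $h$, then for every $j\in[d]$,
$$z^1_j+z^2_j=z^3_j+z^4_j,\qquad (z^1_j)^2+(z^2_j)^2=(z^3_j)^2+(z^4_j)^2. \tag{2}$$

These properties hold after almost every perturbation of any template. Let $\mathcal F$ be a finite-dimensional space of $C^2$ functions on $\Omega^L$ in which values and gradients can be prescribed at any $q=3K^3d^2$ distinct points. Polynomials of degree less than $2q$ in the hyperbolic tangents of the coordinates form such a space, and they are bounded.

**Proposition 1** (Genericity)**.** *Fix any $C^2$ templates $w^0$, and let*
$$w_r(h,z)=w^0_r(h,z)+\sum_{j=1}^d\big(\theta_{rj}(h)z_j+\vartheta_{rj}(h)z_j^2\big),\qquad\theta_{rj},\vartheta_{rj}\in\mathcal F. \tag{3}$$
*Properties (G1)–(G3) hold for Lebesgue-almost every $(\theta,\vartheta)$. For each fixed $\vartheta$, (G1) and (G2) hold for almost every $\theta$.*

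The exceptional set does not depend on the sensors, baselines, transition matrices, design, or $N$. The second statement covers the Gaussian example. Appendix B gives the proof. **From now on, Assumptions 1–2, (G1), and (G2) are in force.**

### 2.3 Within-Sequence Recovery from Cross-Ratios

**Theorem 1** (Switching identification)**.** *Suppose a $k$-state switching representation has an invertible transition matrix and signatures that are pairwise different almost everywhere. Any switching representation with at most $k$ states and the same law on $2k+L$ consecutive observations has exactly $k$ states. Its kernels and transition matrix are the same, up to one permutation.*

*Proof sketch.* A subspace of forward or backward likelihood vectors that stops growing with the window is invariant under a diagonal matrix of cross-ratios. It is therefore the whole space. The same matrix forces the change of basis between two representations to be a permutation. See Appendix C.

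By (G1), the true parameterization is admissible. Moreover, every admissible competitor comes with unique bijections
$$\sigma_n:I_n\to\tilde I_n,\qquad\tilde\mu_{n,\sigma_nr}=\mu_{n,r}, \tag{4}$$
which also match the transition matrices.

### 2.4 Sensor Calibration by Rank

Call sequences $n,n'$ **linked** if $|V_B\cap V_{B'}|\ge2$ for every partition $[N]=B\sqcup B'$ with $n\in B$ and $n'\in B'$. In words, no single state separates them. A design is *fully linked* if all pairs are linked.

For $U\subseteq V$, let $\mathcal L(U)$ be the space of sum-zero vectors in $\mathbb R^V$ supported on $U$. A law $\gamma$ on $\Omega^N$ describes a proposed matching of latent values across sequences. Take $L+3$ independent draws from $\gamma$, let $\omega_n$ list their $n$th entries, and define two linear maps on $\bigoplus_n\mathcal L(I_n)$:
$$\Theta_\gamma\big((c_n)_n\big)=\sum_nc_n\cdot\square w(\omega_n),\qquad\pi\big((c_n)_n\big)=\sum_nc_n. \tag{5}$$
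The values of $\Theta_\gamma$ are random variables modulo null sets. Each summand is an observable signature contrast, because sum-zero coefficients cancel the baseline in (1).

**Proposition 2** (Rank principle)**.** *If $\gamma$ has atomless marginals, then $\operatorname{rank}\Theta_\gamma\ge K-1$. If equality holds, then $\ker\Theta_\gamma=\ker\pi$, and $z_n=z_{n'}$ holds $\gamma$-almost surely for every linked pair.*

**Theorem 2** (Exact criterion for calibration)**.**

1. *Every admissible parameterization has at least $K$ states. Thus $K$ is identified as the minimal order.*
2. *In every minimal parameterization, there are measurable maps $g_n:\tilde{\mathsf Z}\to\Omega$ with $\varphi_n=g_n\circ\tilde\varphi_n$. If $n,n'$ are linked, then $g_n=g_{n'}$.*
3. *If $n,n'$ are not linked, then for every diffeomorphism $g$ of $\Omega$, some minimal parameterization has $\tilde\varphi_n=\varphi_n$ and $\tilde\varphi_{n'}=g\circ\varphi_{n'}$.*

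*Proof sketch.* Match observations to which the competitor gives the same latent value. This matching has rank at most $\tilde K-1$, so Proposition 2 applies. For part 3, re-encode everything on one side of the separating state. See Appendices D.1 and F.

### 2.5 Hierarchy Recovery

Calibrated sensors do not always determine which states correspond. A *two-terminal decomposition* of the design is a partition of the sequences into groups, together with a set $U\subseteq V$ of at least three *terminals*, such that:

- every state occurring in two different groups is a terminal;
- each group contains at most two terminals.

A connected design is **rigid** if it has no two-terminal decomposition.

**Theorem 3** (Exact criterion for state correspondence)**.** *The design is rigid if and only if, in every minimal parameterization, the maps $\sigma_n$ are restrictions of a single bijection $\sigma:V\to\tilde V$. A rigid design is fully linked. Every minimal parameterization has the same linked pairs as the true one, and its design is rigid exactly when the true design is.*

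*Proof sketch.* The rank principle gives a linear isomorphism between the two spaces of state contrasts. A Whitney-type argument shows that, on a rigid design, it comes from a relabeling. Given a two-terminal decomposition, negating the terminal templates and swapping the terminals of each group produces a different hierarchy with the same laws. See Appendices D.2 and F.

The last sentence of the theorem matters because the design is hidden. Either criterion can be verified on a fitted minimal model.

**Corollary 1** (Environments and unvisited states)**.** *Let the design be rigid.*

1. *Suppose $\square b_n=\bar b_n\circ\varphi_n$ for some functions $\bar b_n$, as is automatic for injective encoders. Call a class of sequences with equal $\bar b_n$ an environment. Every minimal parameterization yields the same environment partition, and hence the same number of environments.*
2. *Suppose the true parameterization and a minimal competitor both have the form $\mu_{n,r}\propto\exp(b_n+w_r\circ\varphi_n)$, normalized over $y$. They then assign the same kernel to every pair $(n,r)$ for which this expression is normalizable, including pairs with $r\notin I_n$.*

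**Rigid designs.** Full coverage is rigid. More generally, let $G$ be the graph that joins states occurring in a common sequence. The design is rigid if $G$ is 3-connected and some $|I_n|\ge3$. Indeed, the terminals of a group would separate any nonterminal state of that group from a third terminal. So every state would be a terminal, which forces all $|I_n|=2$. This covers the last row of Table 1, where $G$ is the octahedron. The middle row has terminals $\{1,3,5\}$.

Very sparse coverage suffices. Let each of $\lceil K\log K\rceil$ sequences visit an independent uniform triple of states. A uniform random graph with $(\frac12+\varepsilon)K\log K$ edges is 3-connected with probability tending to one (Erdős & Rényi, 1961). Keeping one random pair from each triple shows that the design is rigid with probability tending to one. Yet a given sequence shares two states with some other sequence only with probability $O(\log K/K)$.

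## 3 From Calibrated Sensors to Factors and Targets

In this section, assume also (G3) and a fully linked design. Rigidity is not required. Theorem 2 gives one map $g$ with $\varphi_n=g\circ\tilde\varphi_n$ for all $n$.

### 3.1 Coordinate Identification

A competitor could carry latent variables on which no state acts. Call it *reduced* if, for all distinct $y,y'$ in some conull subset of $\tilde{\mathsf Z}$, some function $\square(\tilde w_r-\tilde w_s)(\cdot,\cdot,\cdot,y,y')$ is not almost everywhere zero. Call it *$\tilde d$-factorized* if $(\tilde{\mathsf Z},\tilde\lambda)$ is a product of $\tilde d$ probability spaces, none a point mass, and $\tilde w_r(h,y)=\sum_i\tilde w_{ri}(h,y_i)$.

**Theorem 4** (Global coordinates)**.** *The true parameterization is reduced. In every reduced minimal parameterization, $g$ is a bijection between conull sets. If that parameterization is $\tilde d$-factorized, then $\tilde d\le d$. If $\tilde d=d$, there are a permutation $\tau$ and almost everywhere injective maps $a_j$, common to all sequences, such that*
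$$Z_{n,t,j}=a_j\big(\tilde Z_{n,t,\tau(j)}\big).$$

When the true templates are additive over current coordinates, the theorem identifies $d$ as the largest number of factors and recovers the coordinates. Only the state effects must factorize. Baselines may create arbitrary instantaneous dependence.

*Proof sketch.* By (G3), each $g_j$ and its square are both additive in the competitor's coordinates. Such a function depends on only one coordinate. See Appendix E.

### 3.2 Target Transfer

**Corollary 2** (One labeled sequence suffices)**.** *Suppose the conditional law $\kappa(\cdot\mid z)$ of a target $Y_{n,t}$ given $Z_{n,t}=z$ is the same for all $n$, and the law of $(X_{1,t},Y_{1,t})$ is observed. In any reduced minimal parameterization, let $\tilde\kappa$ be the conditional law of $Y_{1,t}$ given $\tilde Z_{1,t}$. Then $\tilde\kappa(\cdot\mid\tilde\varphi_n(x))=\kappa(\cdot\mid\varphi_n(x))$ for every $n$.*

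Private variables may be shortcuts whose relation to the target reverses between sequences. Anonymous (2026) asks whether target-causal factors can be identified under less than full coordinate recovery. Corollary 2 answers the predictive part of that question when the states act on those factors. It needs neither factorized coordinates nor an identified state correspondence.

## 4 A Stable Matching Criterion

The rank principle yields an objective that uses no labels and no latent model. Let $\Lambda_n$ be the vector of contrasts $\square\log(\mu_{n,r}/\mu_{n,s})$ over ordered pairs $r\ne s$ in $I_n$. For a law $\eta$ on $\prod_n\mathsf X_n$, take $L+3$ independent draws and stack the resulting values of $\Lambda_1,\dots,\Lambda_N$ into a column. Let $\mathbf M$ have $K$ independent columns of this kind, and set
$$J(\eta)=\mathbb E\min\{1,s_K(\mathbf M)\},$$
where $s_K$ is the $K$th largest singular value.

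Let $\mathcal G_C$ be the set of laws whose $n$th marginal is at most $C\lambda_n$ for every $n$. We bound the marginals instead of fixing them because the latent densities $p_n$ of the sequences differ.

**Theorem 5** (Stability)**.** *Fix $C\ge1/\int\min_np_n$. Suppose $\hat\Lambda_n^{(i)}\to\Lambda_n$ in $\lambda_n^{\otimes(L+3)}$-measure for every $n$, and define $\hat J_i$ from these approximations. If $\eta_i\in\mathcal G_C$ and $\hat J_i(\eta_i)-\inf_{\mathcal G_C}\hat J_i\to0$, then for every linked pair and every $\varepsilon>0$,*
$$\eta_i\big\{|\varphi_n(x_n)-\varphi_{n'}(x_{n'})|\ge\varepsilon\big\}\to0 .$$

*Proof sketch.* The latent images of these matchings lie in a compact set, however irregular the sensors are. Every limit point has minimal rank. See Appendix E.

## 5 Conclusion

For generic history-dependent templates, identifiability of dual non-IID time series is a property of the design. Linkage decides calibration, and rigidity decides the state correspondence.

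Our hypotheses and those of Anonymous (2026) are not nested. Their postulated functional can accommodate history-free state effects and parametric signatures other than (1). Our results need nonlinear history dependence, a common latent support, and latent values that are functions of the observations. Theorem 5 gives neither a rate nor an efficient algorithm, and both remain open.

# APPENDIX

## A Related Work

**Switching dynamics.** Recent results cover nonlinear Gaussian and exponential-family regimes, or nonparametric families satisfying linear-independence conditions (Balsells-Rodas et al., 2024; 2026a; Hulsman et al., 2026). Balsells-Rodas et al. (2026b) allow a general diffeomorphic sensor and feedback into the switching process. We do not treat such feedback. Diagonalizing cross-ratios is the idea of Hu & Shum (2012), who assume the required operator invertibility. Theorem 1 derives that invertibility from longer windows, as Alexandrovich et al. (2016) do for hidden Markov models without autoregression.

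**Unpaired alignment.** Existing guarantees use labeled pairs of matching conditional distributions (Shrestha & Fu, 2024), a shared latent distribution (Sturma et al., 2023; Shrestha & Fu, 2025), distribution matching with sparsity and an anchor (Shrestha et al., 2026), or a shared metric measure space (Syrota et al., 2026). Aligning data by minimizing rank is familiar from image registration (Peng et al., 2012). Our objective also resembles multi-marginal Gromov–Wasserstein transport (Beier et al., 2023). To our knowledge, no earlier result characterizes nonlinear calibration when the latent laws differ and the states are unlabeled and only partly shared.

**Proof techniques.** Genericity along a finite-dimensional perturbation follows Sauer et al. (1991). Lemma D.3 is an oriented hypergraph relative of the theorem of Whitney (1933), and its 3-connected case is the classical argument. Thomassen (1989) treats directed graphs, Vertigan & Whittle (1997) treat unoriented hypergraphs, and Gortler et al. (2013) study the registration of labeled patches under affine maps. Using two modulated statistics per coordinate, as in Theorem 4, comes from nonlinear ICA (Hyvärinen et al., 2019). Dependent baselines appear in Khemakhem et al. (2020).

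## B Proof of Genericity

**Proof roadmap.** A violation of (G2) involves an arbitrary measure. We extract from it a finite configuration that satisfies more independent equations than it has unknowns.

The example of $\mathcal F$ in Section 2.2 has the required property. In tanh coordinates, multiply the squares of $q-1$ affine functions, each vanishing at one of the other points but not at a chosen point. A further affine factor prescribes the value and gradient at the chosen point.

**Lemma B.1.** *Let $O\subseteq\mathbb R^a$ be open and let $\Psi:O\times\mathbb R^b\to\mathbb R^c$ be $C^1$, with $c>a$. The set of $\theta$ for which some $\zeta$ satisfies $\Psi(\zeta,\theta)=0$ with $D_\theta\Psi(\zeta,\theta)$ surjective is Lebesgue null.*

*Proof.* These pairs $(\zeta,\theta)$ form a $C^1$ manifold of dimension $a+b-c<b$. Its projection to $\mathbb R^b$ is null. □

*Proof of Proposition 1.* The arguments for (G1) and (G2) use only variations of $\theta$. They apply whether $\vartheta$ is fixed or included in the parameter.

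**(G1).** The $\theta$-dependent part of $\square(w_r-w_s)$ is
$$\big[(\theta_r-\theta_s)(x,m)-(\theta_r-\theta_s)(x',m)\big]\cdot(y-y').$$
When $x\ne x'$ and $y\ne y'$, this is a nonzero linear function of $\theta$. Fubini's theorem gives (G1).

**(G2), step 1: a square system.** Suppose $p,c_1,\dots,c_p,\rho$ violate (G2). Let $S\subseteq\Omega^p$ be the support of $\rho$. It has no isolated points, because $\rho$ is atomless. By continuity, the cancellation holds for all choices of $L+3$ points of $S$.

Choose an affine basis $z^0,\dots,z^\delta\in S$ of the affine hull of $S$, so $1\le\delta\le pd$. Let $H$ be the $pd\times\delta$ matrix with columns $z^a-z^0$. It has full column rank. Put $\xi(t)=z^0+Ht$, and let $m_i$ consist of $L-1$ copies of $z_i^0$. On the open set $\{t\in\mathbb R^\delta:\xi(t)\in\Omega^p\}$, define
$$\Phi_a(t)=\sum_{i=1}^pc_i\cdot\square w\big(\xi_i(t),z_i^0,m_i,z_i^a,z_i^0\big),\qquad a\in[\delta].$$
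Every $t$ with $\xi(t)\in S$ is a non-isolated zero of $\Phi$. By the inverse function theorem, $D\Phi(t)$ is singular there.

Write $\theta^{(i)}=\sum_rc_{ir}\theta_r$. By (3),
$$\Phi(t)=\Phi^0(t)+H^\top\Big(\theta^{(i)}(\xi_i(t),m_i)-\theta^{(i)}(z_i^0,m_i)\Big)_{i\le p}, \tag{6}$$
where $\Phi^0$ does not involve $\theta$.

**Step 2: a finite configuration.** Let $M=3K^2d^2-1$. Choose $t^1,\dots,t^M$ with $\xi(t^\ell)\in S$ such that the $pM$ points $\xi_i(t^\ell)$ differ from one another and from all $z^0_i$. Independent draws from $\rho$ have this property almost surely.

The polynomial
$$\chi_\ell(\tau)=\det\big(D\Phi(t^\ell)+\tau H^\top H\big)$$
has degree $\delta$ and vanishes at zero. Let $\nu_\ell\in[\delta]$ be the multiplicity of that root. Then $\zeta=(c_1,\dots,c_p,z^0,\dots,z^\delta,t^1,\dots,t^M)$ solves
$$\Phi(t^\ell)=0,\qquad\chi_\ell^{(\nu_\ell-1)}(0)=0,\qquad\ell\in[M]. \tag{7}$$
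For each of the finitely many choices of $(p,\delta,\nu_1,\dots,\nu_M)$, these equations are $C^1$ in $\zeta$ and the parameters. There are $M(\delta+1)$ equations and $M\delta+pK+(\delta+1)pd$ unknowns. The equations are more numerous, because $Kd\ge2$ gives
$$pK+(\delta+1)pd\le K^2+(Kd+1)Kd\le\tfrac52K^2d^2<M.$$

**Step 3: independence of the equations.** At most $p(M+1)\le q$ histories occur in (7), and every $c_i$ is nonzero. We can therefore vary the value and Jacobian of $\theta^{(i)}$ freely at each history $(\xi_i(t^\ell),m_i)$, while fixing values and Jacobians at all the other histories.

Fix $\ell$. Varying the values moves $\Phi(t^\ell)$ in any direction, by (6) and the surjectivity of $H^\top$. It changes no other equation. Next, add $\varepsilon\,\mathrm{Id}$ to each of the $p$ Jacobians with respect to the oldest lag. This adds $\varepsilon H^\top H$ to $D\Phi(t^\ell)$, and so replaces $\chi_\ell(\tau)$ by $\chi_\ell(\tau+\varepsilon)$. It moves the last equation for $\ell$ at rate $\chi_\ell^{(\nu_\ell)}(0)\ne0$, and again changes no other equation.

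The parameter derivative of (7) is thus surjective. Lemma B.1 gives (G2).

**(G3).** Fix $4d+2$ distinct histories that differ only in their oldest entry. Equality of the four-point sum at these histories imposes $4d+1$ equations on $(z^1,\dots,z^4)\in\Omega^4$. If (2) fails, the sum at a history $h$ contains some $(\theta_{rj}-\theta_{sj})(h)$ or $(\vartheta_{rj}-\vartheta_{sj})(h)$ with a nonzero coefficient. Interpolation makes the parameter derivative surjective, and Lemma B.1 applies. □

## C Proof of Switching Identification

**Proof roadmap.** We first show that likelihood vectors span $\mathbb R^k$. We then identify the change of basis between two representations.

Drop the index $n$, and let $D(h,y)=\operatorname{diag}(\mu_r(y\mid h))$. Let $\alpha_j(u;h)_r$ be the joint density of $j$ observations $u$, followed by the history $h$, with next state $r$. Let $\beta_j(h;v)_r$ be the density of the next $j$ observations $v$, given history $h$ and current state $r$. With $h=(x,m)$,
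$$\alpha_{j+1}(u,x;h^+)=A^\top D(h,y)\alpha_j(u;h),\qquad\beta_{j+1}(h;y,v)=AD(h,y)\beta_j(h^+;v). \tag{8}$$
Integrating out $v$ gives $\beta_0=\mathbf 1$. Integrating out $u$ gives $\alpha_0(h)$, whose entries are positive because the kernels and the state probabilities are positive.

By hypothesis, for almost every $(x,x',m,y,y')$ the diagonal matrix
$$\Delta=D(x,m,y)^{-1}D(x,m,y')D(x',m,y')^{-1}D(x',m,y) \tag{9}$$
has distinct entries.

The *essential span* of a vector-valued function $f$ is the smallest subspace containing almost all its values. It is the range of $\int ff^\top/(1+|f|^2)$, so it depends measurably on parameters.

**Lemma C.1** (Rank growth)**.** *For almost every $h$, the essential spans of $\alpha_j(\cdot;h)$ and $\beta_j(h;\cdot)$ have dimension at least $\min(j+1,k)$.*

*Proof.* Let $O_j(h)$ be the essential span of $\beta_j(h;\cdot)$. It contains $\mathbf 1$, which settles $j=0$. By (8) and Fubini's theorem,
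$$D(x,m,y)\,O_j(m,y)\subseteq A^{-1}O_{j+1}(x,m)\quad\text{a.e.} \tag{10}$$
Suppose $\dim O_j\ge\delta$ almost everywhere. Then the same holds for $O_{j+1}$. Assume that $\delta<k$ and that $\dim O_{j+1}=\delta$ on a non-null set $S$.

The tuples $(x,x',m,y,y')$ with $(x,m),(x',m)\in S$ form a non-null set. Choose one for which all four instances of (10) hold, both $O_j(m,y)$ and $O_j(m,y')$ have dimension at least $\delta$, and $\Delta$ has distinct entries. The four inclusions must be equalities. Composing them gives $\Delta O_j(m,y)=O_j(m,y)$.

Every invariant subspace of $\Delta$ is a coordinate subspace. This one contains a positive vector, so it is $\mathbb R^k$, contradicting $\delta<k$. Hence $\dim O_{j+1}\ge\min(\delta+1,k)$ almost everywhere.

The essential spans $O'_j$ of $\alpha_j$ contain the positive vector $\alpha_0$ and satisfy
$$D(x,m,y)O'_j(x,m)\subseteq A^{-\top}O'_{j+1}(m,y).$$
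The same argument applies with $x$ and $y$ exchanged. □

*Proof of Theorem 1.* Equality of the window laws means that
$$\alpha_{k-1}(u;h)^\top D(h,y)\beta_k(h^+;v)=\tilde\alpha_{k-1}(u;h)^\top\tilde D(h,y)\tilde\beta_k(h^+;v).$$
For almost every $(h,y)$, the left side has rank $k$ as a kernel in $(u,v)$, by Lemma C.1. So the competitor has $k$ states, and its component functions span the same spaces as the true ones. There are therefore unique invertible matrices, measurable in $h$, with $\tilde\alpha_{k-1}(\cdot;h)=P(h)\alpha_{k-1}(\cdot;h)$ and $\tilde\beta_k(h;\cdot)=Q(h)\beta_k(h;\cdot)$. They satisfy
$$D(x,m,y)=P(x,m)^\top\tilde D(x,m,y)\,Q(m,y). \tag{11}$$
Integrating out future observations gives $\tilde\beta_{k-1}=Q\beta_{k-1}$ and $Q\mathbf 1=\mathbf 1$.

Substituting (11) into (9) yields $\Delta=Q(m,y)^{-1}\tilde\Delta Q(m,y)$. Both $\Delta$ and $\tilde\Delta$ are diagonal, with distinct eigenvalues. Hence $Q$ has one nonzero entry in each row and column. Since $Q\mathbf 1=\mathbf 1$, it is a permutation matrix.

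By (11), $Q(m,y)^{-1}$ has the zero pattern of $P(x,m)^\top$, so it does not depend on $y$. Integrating $D=(P^\top Q)(Q^{-1}\tilde DQ)$ over $y$ now gives $P^\top Q=\mathrm{Id}$. Thus
$$\tilde D(h,y)Q(h^+)=Q(h^+)D(h,y).$$

Finally, (8) gives
$$Q(h)AD(h,y)\beta_{k-1}(h^+;v)=\tilde AQ(h^+)D(h,y)\beta_{k-1}(h^+;v).$$
By Lemma C.1, $Q(h)A=\tilde AQ(h^+)$. Iterating $L$ times gives $Q(h)A^L=\tilde A^LQ(h')$ for almost every pair $(h,h')$. Since $A$ is invertible, $Q$ is constant almost everywhere. Therefore $\tilde D=QDQ^{-1}$ and $\tilde A=QAQ^{-1}$. □

## D Proofs of Calibration and Hierarchy Identification

**Proof roadmap.** Property (G2) turns a misalignment of low rank into a direct-sum splitting of the contrast spaces, which linkage forbids. The remaining question about state labels is combinatorial.

For a group $B$, write $\mathcal L_B=\sum_{n\in B}\mathcal L(I_n)$. Then $\mathcal L_B=\mathcal L(V_B)$ exactly when $B$ is connected. Standard basis vectors are denoted $e_r$.

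### D.1 Calibration

**Lemma D.1** (Splitting)**.** *In a connected design, two sequences fail to be linked if and only if they lie in different groups of some partition $\mathcal P$ for which $\sum_{B\in\mathcal P}\mathcal L_B$ is direct.*

*Proof.* If $|V_B\cap V_{B'}|\le1$, then $\mathcal L_B\cap\mathcal L_{B'}=0$. This proves one direction.

Conversely, refine $\mathcal P$ into the connected components $B_1,\dots,B_a$ of its groups. The sum remains direct, so $\sum_i(|V_{B_i}|-1)=K-1$. The incidence graph between these components and the states is connected. It has $K+a$ vertices and $K+a-1$ edges, so it is a tree. Delete a state $v$ on the path between the components containing the two sequences. This splits the sequences into two groups that separate the pair and share only $v$. □

*Proof of Proposition 2.* Assume $\operatorname{rank}\Theta_\gamma\le K-1$. Take a basis of $\bigoplus_n\mathcal L(I_n)$ made of bases of the summands. The images of at most $K-1$ of its vectors form a basis of the range. Expanding the other images in this basis shows that $\ker\Theta_\gamma$ is spanned by vectors $(c_n)_n$ with at most $K$ nonzero components.

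Each $z\in\Omega^N$ partitions $[N]$ by equality of entries. Let $\mathcal P$ be a partition that occurs with positive probability, and define
$$\pi_{\mathcal P}\big((c_n)_n\big)=(c_B)_{B\in\mathcal P},\qquad c_B=\sum_{n\in B}c_n .$$
Take one of the spanning kernel vectors, and condition all $L+3$ draws on the partition $\mathcal P$. Then $\sum_Bc_B\cdot\square w(\omega_B)=0$ almost surely, where $\omega_B$ is the common value of $\omega_n$ for $n\in B$. At most $K$ of the $c_B$ are nonzero. Under the conditioned law, entries in different groups are distinct and have atomless laws. By (G2), every $c_B$ is zero. Hence
$$\ker\Theta_\gamma\subseteq\ker\pi_{\mathcal P}\subseteq\ker\pi .$$

Connectedness gives $\operatorname{rank}\pi=K-1$. So the three kernels coincide, and $\operatorname{rank}\Theta_\gamma=K-1$. The equality $\ker\pi_{\mathcal P}=\ker\pi$ says that $\sum_{B\in\mathcal P}\mathcal L_B$ is direct. By Lemma D.1, linked sequences lie in the same group of $\mathcal P$. This holds for every partition of positive probability. □

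*Proof of Theorem 2.* Take an admissible competitor, and extend each $\sigma_n$ linearly by $e_r\mapsto e_{\sigma_nr}$. By (1) and (4),
$$c\cdot(\square w)\circ\varphi_n=(\sigma_nc)\cdot(\square\tilde w)\circ\tilde\varphi_n,\qquad c\in\mathcal L(I_n). \tag{12}$$

Duplicate every sequence. Linked pairs stay linked, and each sequence is linked to its copy because $|I_n|\ge2$. Draw $\tilde z\sim\tilde\lambda$. Given $\tilde z$, draw the $2N$ observations $x_n$ independently from the conditional laws $\lambda_n(\cdot\mid\tilde\varphi_n=\tilde z)$. The law of $x_n$ is equivalent to $\lambda_n$, because $\tilde\varphi_{n\#}\lambda_n$ is equivalent to $\tilde\lambda$. Thus the law $\gamma$ of $(\varphi_n(x_n))_n$ has atomless marginals, and (12) applies to these observations.

All the values $\tilde\varphi_n(x_n)$ equal $\tilde z$. By (12), $\Theta_\gamma$ therefore factors through the map $\tilde\pi((c_n)_n)=\sum_n\sigma_nc_n\in\mathcal L(\tilde V)$. Proposition 2 gives
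$$K-1\le\operatorname{rank}\Theta_\gamma\le\operatorname{rank}\tilde\pi\le\tilde K-1,$$
which proves part 1.

Now let $\tilde K=K$. Equality holds throughout, so $\varphi_n(x_n)=\varphi_{n'}(x_{n'})$ almost surely for linked pairs. For a sequence and its copy, these two variables are also conditionally independent and identically distributed given $\tilde z$. Their conditional law must be a point mass, at a measurable function $g_n(\tilde z)$. Hence $\varphi_n=g_n\circ\tilde\varphi_n$, and $g_n=g_{n'}$ for linked pairs. This proves part 2. Part 3 is Counterexample 1. □

When $\tilde K=K$, the proof also gives $\ker\tilde\pi=\ker\Theta_\gamma=\ker\pi$. So there is a linear isomorphism $T:\mathcal L(V)\to\mathcal L(\tilde V)$ with
$$T(e_r-e_s)=e_{\sigma_nr}-e_{\sigma_ns}\qquad(n\in[N],\ r,s\in I_n). \tag{13}$$

### D.2 State correspondence

A rigid design is fully linked. Otherwise, it splits into two groups sharing exactly one state. That state and one further state from each group would be the terminals of a two-terminal decomposition.

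**Lemma D.2.** *Let $(I_n)_{n\in B}$ be a fully linked design, and let $T$ be an injective linear map with $T\mathcal L(I_n)=\mathcal L(\tilde I_n)$ for all $n\in B$. Then $T\mathcal L(V_B)=\mathcal L(\bigcup_{n\in B}\tilde I_n)$.*

*Proof.* It suffices to show that $(\tilde I_n)_{n\in B}$ is connected. Otherwise its contrast spaces would split into a direct sum over two nonempty groups. Their preimages would split in the same way, contradicting Lemma D.1. □

**Lemma D.3** (Label rigidity)**.** *Let the design be rigid. Suppose injections $\sigma_n:I_n\to\tilde V$ and an isomorphism $T:\mathcal L(V)\to\mathcal L(\tilde V)$ satisfy (13). Then the $\sigma_n$ are restrictions of one bijection $V\to\tilde V$.*

*Proof.* It suffices to show that the $\sigma_n$ agree on overlaps. Their union $\sigma$ then satisfies $T(e_r-e_s)=e_{\sigma r}-e_{\sigma s}$ for all $r,s$, by connectedness. So $\sigma$ is injective, and $|V|=|\tilde V|$ makes it bijective.

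We use induction on $K$. By (13), the maps of two sequences that share at least two states agree on their overlap. If $K\le3$, some sequence contains every state. For $K=3$, this is because singleton groups with $U=V$ would otherwise be a two-terminal decomposition. All maps agree with the map of that sequence.

Now let $K\ge4$, and let $G$ join states that occur in a common sequence. Each $I_n$ is a clique and the design is fully linked, so $G$ is 2-connected.

*Case 1: $G$ is 3-connected.* For each $v$, the graph $G-v$ is 2-connected, so its edges form a fully linked design. Lemma D.2 and a dimension count give
$$T\mathcal L(V\setminus\{v\})=\mathcal L(\tilde V\setminus\{\sigma v\})$$
for some $\sigma v\in\tilde V$. These hyperplanes are distinct, so $\sigma$ is a bijection. The functionals $c\mapsto(Tc)_{\sigma v}$ and $c\mapsto c_v$ have the same kernel. Hence $(Tc)_{\sigma v}=\epsilon_vc_v$ for some scalar $\epsilon_v$. Summing over $v$ gives $\sum_v\epsilon_vc_v=0$ on $\mathcal L(V)$, so all $\epsilon_v$ equal one number $\epsilon$. By (13),
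$$e_{\sigma_nr}-e_{\sigma_ns}=\epsilon(e_{\sigma r}-e_{\sigma s}),$$
and thus $\epsilon=\pm1$. If $\epsilon=-1$, then $\sigma_nr=\sigma s$ for all distinct $r,s\in I_n$, which forces every $|I_n|=2$. Singleton groups with $U=V$ then contradict rigidity. Therefore $\epsilon=1$ and $\sigma_n=\sigma|_{I_n}$.

*Case 2: deleting some pair $\{u,v\}$ disconnects $G$.* Write $V=V_1\cup V_2$, where $V_1\cap V_2=\{u,v\}$, both $|V_i|\ge3$, and each $I_n$ lies in $V_1$ or $V_2$. Split the sequences accordingly into $B_1$ and $B_2$. The two groups share at least two states, so $V_{B_i}=V_i$.

We claim that each $B_i$ is fully linked as a design of its own. Suppose that $B_1$ splits into nonempty groups $B',B''$ sharing at most one state. Let $U=\{u,v\}\cup(V_{B'}\cap V_{B''})$. Since the whole design is fully linked, each of $V_{B'}$ and $V_{B''}$ contains at least two elements of $U$. This is possible only if $U=\{u,v,x\}$ has three elements and each of the two sets contains $x$ and exactly one of $u,v$. As $x\notin V_2$, the groups $B',B'',B_2$ form a two-terminal decomposition, a contradiction. The same argument applies to $B_2$.

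Lemma D.2 now gives $T\mathcal L(V_i)=\mathcal L(\tilde V_i)$, where $\tilde V_i=\bigcup_{n\in B_i}\sigma_nI_n$. Taking intersections,
$$T\mathcal L(\{u,v\})=\mathcal L(\tilde V_1\cap\tilde V_2).$$
The image design spans $\mathcal L(\tilde V)$, so it too is connected. The differences on the two sides of (13) therefore generate the integer lattices of $\mathcal L(V)$ and $\mathcal L(\tilde V)$, and $T$ is a bijection between these lattices. Consequently, $T(e_u-e_v)=e_{\tilde u}-e_{\tilde v}$ for some $\tilde u,\tilde v\in\tilde V_1\cap\tilde V_2$.

Add to each $B_i$ a virtual sequence with states $\{u,v\}$ and map $u\mapsto\tilde u$, $v\mapsto\tilde v$. Each enlarged design is rigid. Indeed, given a two-terminal decomposition of it, replace the virtual sequence by all of $B_{3-i}$ within its group. The new states are not terminals and occur in no other group. We would thus obtain a two-terminal decomposition of the original design.

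Since $|V_i|<K$, induction gives one bijection on each $V_i$. The two agree on $\{u,v\}$ because of the virtual sequence, so they combine. □

*Proof of Theorem 3.* Sufficiency follows from (13) and Lemma D.3. Necessity is Counterexample 2. The isomorphism $T$ preserves direct sums, so Lemma D.1 shows that the two designs have the same linked pairs. If either design is rigid, Lemma D.3 applied to $T$ or $T^{-1}$ shows that they differ only by a relabeling. Then both are rigid. □

*Proof of Corollary 1.* Let $g$ and $\sigma$ be the common maps from Theorems 2 and 3. The law $g_\#\tilde\lambda$ is equivalent to Lebesgue measure. By (12) and connectedness, the function $F=(\square w_r)\circ g-\square\tilde w_{\sigma r}$ does not depend on $r$. By (1),
$$\square\tilde b_n=(\bar b_n\circ g+F)\circ\tilde\varphi_n .$$
Two of the functions $\bar b_n\circ g+F$ agree exactly when the corresponding $\bar b_n$ agree. This proves part 1.

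For part 2, (4) shows that $(w_r-w_s)\circ g-(\tilde w_{\sigma r}-\tilde w_{\sigma s})$ depends only on the history whenever $r,s$ occur in a common sequence. Connectedness extends this to all $r,s$. For any $s\in I_n$, the kernel assigned to $(n,r)$ is the normalization of $\mu_{n,s}\exp((w_r-w_s)\circ\varphi_n)$. It is therefore the same in both parameterizations. □

## E Proofs of Coordinate Identification, Transfer, and Stability

*Proof of Theorem 4.* Taking $z^2=z^4$ in (G3) shows that $\square(w_r-w_s)(\cdot,\cdot,\cdot,z^1,z^3)$ does not vanish identically when $z^1\ne z^3$. It is continuous, so the true parameterization is reduced.

For a minimal competitor, (12), (13), and linearity give
$$(Tc)\cdot\square\tilde w=c\cdot(\square w)\circ g,\qquad c\in\mathcal L(V). \tag{14}$$
Let $F(y,y')$ be the difference of the two sides, viewed as a function of $(x,x',m)$ and listed over a basis of $\mathcal L(V)$. It satisfies $F(y,y')=F(y,y_0)-F(y',y_0)$ identically. By Fubini's theorem, there is a $y_0$ such that $F(y,y_0)$ vanishes almost everywhere for all $y$ in a conull set $S$. So (14) holds for *every* pair $y,y'\in S$ and almost every $(x,x',m)$.

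If $y,y'\in S$ and $g(y)=g(y')$, the right side of (14) vanishes for all $c$. In a reduced parameterization, $g$ is therefore injective on a conull Borel set. The image of that set is Borel and conull, which proves the bijection claim.

Now let the competitor be factorized. Fix a coordinate $i$, and write $y=(a,b)$, with $a$ the $i$th coordinate. For almost every $(a,b,a',b')$, the four points
$$y^1=(a,b),\quad y^2=(a',b'),\quad y^3=(a',b),\quad y^4=(a,b')$$
lie in $S$. Additivity gives $\tilde w(h,y^1)+\tilde w(h,y^2)=\tilde w(h,y^3)+\tilde w(h,y^4)$. By (14) and the continuity of $w$, their images under $g$ satisfy the hypothesis of (G3).

Let $g_j$ denote the $j$th coordinate of $g$. The first identity in (2) gives $g_j(a,b)=f_1(a)+f_2(b)$ almost everywhere. The second then becomes
$$\big(f_1(a)-f_1(a')\big)\big(f_2(b)-f_2(b')\big)=0\quad\text{a.e.}$$
So $f_1$ or $f_2$ is constant. For each $i$, therefore, $g_j$ either depends only on coordinate $i$ or does not depend on it. Since $g_j$ is nonconstant, it depends on exactly one coordinate $\tau(j)$.

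If $\tau$ missed a coordinate, $g$ would not be injective on any conull set, because no factor is a point mass. Hence $\tilde d\le d$. If $\tilde d=d$, then $\tau$ is a permutation. Fubini's theorem and the injectivity of $g$ then make each component map injective on a conull set. □

*Proof of Corollary 2.* By Theorem 4, $Z_{1,t}=g(\tilde Z_{1,t})$ and $\tilde Z_{1,t}$ generate the same $\sigma$-field up to null sets. Hence $\tilde\kappa(\cdot\mid\tilde z)=\kappa(\cdot\mid g(\tilde z))$ for $\tilde\lambda$-almost every $\tilde z$. Compose with $\tilde\varphi_n$, whose image law is equivalent to $\tilde\lambda$. □

*Proof of Theorem 5.* Singular values are 1-Lipschitz in the Frobenius norm. The bound on the marginals therefore gives
$$\sup_{\mathcal G_C}|\hat J_i-J|\le KC^{L+3}\sum_n\int\min\{1,|\hat\Lambda_n^{(i)}-\Lambda_n|\}\,d\lambda_n^{\otimes(L+3)}\longrightarrow0 .$$
Draw $z$ with density proportional to $\min_np_n$, and then each $x_n$ from $\lambda_n(\cdot\mid\varphi_n=z)$. This law belongs to $\mathcal G_C$. Its columns lie in a fixed space of dimension at most $K-1$, so it has $J=0$. Consequently $J(\eta_i)\to0$.

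Let $\gamma_i$ be the law of $(\varphi_n(x_n))_n$ under $\eta_i$. By (1), $J(\eta_i)$ is the integral of one bounded continuous function against $\gamma_i^{\otimes K(L+3)}$. The $n$th marginal of $\gamma_i$ has density at most $Cp_n$, so the sequence $(\gamma_i)$ is tight. Every weak limit point $\gamma$ has atomless marginals and satisfies $s_K(\mathbf M)=0$ almost surely.

The essential span of a column has dimension $\operatorname{rank}\Theta_\gamma$. If this were at least $K$, then $K$ independent columns would be linearly independent with positive probability. So the rank is at most $K-1$, and Proposition 2 gives $z_n=z_{n'}$ almost surely for linked pairs. The portmanteau theorem, applied to the closed set $\{|z_n-z_{n'}|\ge\varepsilon\}$, completes the proof. □

## F Identification Boundaries and Counterexamples

The first two constructions work for every choice of templates. They keep all observed kernels and use exactly $K$ states, so they are minimal by Theorem 2(1).

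**Counterexample 1** (A separating state)**.** Let $[N]=B\sqcup B'$ with $V_B\cap V_{B'}=\{v\}$, and let $g$ be a diffeomorphism of $\Omega$. Set $\tilde b_n=b_n+w_v\circ\varphi_n$ for all $n$, and
$$\tilde\varphi_n=\begin{cases}\varphi_n,&n\in B,\\ g\circ\varphi_n,&n\in B',\end{cases}\qquad\tilde w_r=\begin{cases}w_r-w_v,&r\in V_B,\\ (w_r-w_v)\circ g^{-1},&r\in V_{B'}.\end{cases}$$
Both definitions give $\tilde w_v=0$. Moreover, $\tilde b_n+\tilde w_r\circ\tilde\varphi_n=b_n+w_r\circ\varphi_n$ for $r\in I_n$. This proves Theorem 2(3).

**Counterexample 2** (Reflecting a two-terminal network)**.** Take a two-terminal decomposition with groups $B_i$ and terminal set $U$. By connectedness, each group has a nonempty terminal set $\{u_i,v_i\}$, where possibly $u_i=v_i$. Keep the encoders, and define
$$\tilde w_u=-w_u\quad(u\in U),\qquad\tilde w_r=w_r-w_{u_i}-w_{v_i}\quad(r\in V_{B_i}\setminus U).$$
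For $n\in B_i$, put $\tilde b_n=b_n+(w_{u_i}+w_{v_i})\circ\varphi_n$. Let $\sigma_n$ be the restriction to $I_n$ of the map that swaps $u_i$ and $v_i$, and let $\tilde I_n=\sigma_nI_n$. Then
$$\tilde b_n+\tilde w_{\sigma_nr}\circ\varphi_n=b_n+w_r\circ\varphi_n,\qquad r\in I_n .$$

Suppose the $\sigma_n$ were restrictions of one map $\sigma$. Every group containing a terminal $u$ would then have terminal set $\{u,\sigma u\}$. Groups that share a state would have equal terminal sets, and connectedness would give $|U|\le2$. This contradiction proves necessity in Theorem 3.

**Counterexample 3** (Linear state effects)**.** Property (G2) cannot be dropped. Take $d=L=1$, the design $\{1,2\},\{2,3\},\{1,3\}$, and directly observed dynamics $Z_t\sim\mathcal N(\theta_rZ_{t-1},1)$ with $0<\theta_1<\theta_2<\theta_3<1$. The templates $w_r(x,y)=\theta_rxy$ satisfy (G1), and the design is fully linked. In the sequence with states $r<s$, use the encoder $z\mapsto\sqrt{\theta_s-\theta_r}\,z$ and absorb $w_r$ into the baseline. The two templates $0$ and $xy$ now explain all three sequences. Minimal order therefore recovers neither the number of states nor the relative scales of the sensors.
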